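# Exact Binary Log-Linear Learning over Unknown Action-Dependent Links, and the Memory It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether agents in a finite potential game can attain the Gibbs distribution of ideal binary log-linear learning when packets are lost with unknown probabilities that depend on the current actions. We show that they can, if each agent keeps and transmits a finite memory. When every link between neighbors is up with probability at least $p>0$ at every action profile, our first rule is exact and multiplies the relaxation time by at most $228d^4/p$, where $d$ is the maximum degree. A second rule is exact even if each link is available at only one unknown profile. We then characterize the memory that is needed. Over channels on which each agent can hear all the others at some profile, the best worst-case error equals the distance from the Gibbs distribution to the distributions of the corresponding nonnegative rank. Finally, consider two agents with $k$ actions who know only their own utilities. Guaranteeing a probability in $(1/2,1)$ for the potential maximizers takes exactly two memory states if the link can be arbitrarily weak, and exactly $k$ if it can vanish at some profiles.

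## I. Introduction

Potential games [1] turn a global objective into local decisions, and log-linear learning [2] lets the agents find the maximizers of that objective. Binary log-linear learning (BLLL) [3] does so when the moves of an agent are constrained, as they are for a robot. Its guarantees come from the fact that its stationary distribution is a Gibbs distribution, which presumes that every agent hears its neighbors.

Muralidharan, Yan and Mostofi [4] studied BLLL over links whose probability of connectivity depends on the actions. They showed that any target probability for the potential maximizers is reached if the links approach perfection fast enough as the temperature falls. They also exhibited a transition below which their rule selects the wrong profile. Later work showed that a permanently lost link can be very damaging [5], that the temperature can be used to hedge against blind agents [6], and that sufficiently small perturbations of the rule are tolerated [7]. For binary coordination games with action-independent noise, Akyol and Vasconcelos [8] obtained a Gibbs distribution for an attenuated potential when agents respond to channel-averaged payoffs. With one observation per update, their chain is Gibbs to first order at high temperature. In distributed sampling, outdated information is known to cause bias [9], while the exact simulation in [10] relies on messages being delivered.

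These results leave open whether the transition is due to the channel or to the rule. We thus ask the following question. *Can a rule that knows nothing about the links have exactly the ideal stationary distribution, and how much must it remember?* The dependence of the links on the actions is what makes this hard. An agent that waits for its packets lingers wherever reception is poor, and in a dead zone it waits forever.

We give exact rules for links that are never dead (Theorem 1) and for links with dead zones (Theorem 2). We then derive matching upper and lower bounds on the memory (Theorems 3 and 4). In Section III-D, we remove the transition from the example of [4] with one bit per agent. Several ingredients are classical: mutual exclusion between neighbors [11], auxiliary variables [12], [13], nonnegative rank as the cost of generating a correlation [14], and the exchange of utilities between games in lower bounds for uncoupled dynamics [15]. To our knowledge, exactness under unknown action-dependent losses and its cost in memory are new.

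## II. Problem Setup

In this section, we recall BLLL and then specify the channels and the learning rules that we allow.

### A. Potential Games and Binary Log-Linear Learning

Each agent $i\in\mathcal I=\{1,\dots,n\}$ has a finite action set $\mathcal A_i$, with at least two elements, and a utility $U_i$ on $\mathcal A=\prod_i\mathcal A_i$. The game has a potential $\phi$, meaning that $\phi-U_i$ does not depend on $a_i$ for any $i$.

We fix an undirected graph without isolated vertices such that $U_i$ depends only on the actions of $i$ and its neighbors. The complete graph always qualifies. Agent $i$ has $d_i$ neighbors, and $d=\max_i d_i$.

From action $x$, agent $i$ can move to the actions in $\mathcal A_i^{\rm cons}(x)$. As in [3], we assume throughout that every move can be reversed and that any action can be reached from any other by a sequence of moves.

Each agent acts at the rings of its own rate-one Poisson clock. In a *BLLL step with utility $U$* at temperature $\tau>0$, it draws $\hat a_i$ uniformly from $\mathcal A_i^{\rm cons}(a_i)$ and adopts it with probability
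$$\frac{e^{U(\hat a_i)/\tau}}{e^{U(\hat a_i)/\tau}+e^{U(a_i)/\tau}}.$$
This step satisfies detailed balance for the weights $|\mathcal A_i^{\rm cons}(x)|\,e^{U(x)/\tau}$.

With ideal links, $U=U_i(\cdot,a_{-i})$, and we write $q_i(a,a')$ for the resulting rates. The chain is then irreducible and reversible, with stationary distribution
$$\pi(a)\propto e^{\phi(a)/\tau}\prod_i|\mathcal A_i^{\rm cons}(a_i)|. \tag{1}$$
As $\tau\to0$, $\pi$ concentrates on the potential maximizers.

The Dirichlet form of a chain with rates $Q$ and reversible distribution $\Pi$ is
$$\mathcal E(f)=\tfrac12\sum_{s,s'}\Pi(s)Q(s,s')\big(f(s)-f(s')\big)^2.$$
Its *relaxation time* is the least $T$ such that $\mathrm{Var}_\Pi f\le T\mathcal E(f)$ for all $f$. We write $\mathcal E_0$ and $T_0$ for those of ideal BLLL, and $\|\cdot\|$ for total variation distance.

### B. Stochastic Communication Links

**Definition 1 (Channel).** When its clock rings at profile $a$, agent $i$ hears a random set of other agents. This set is drawn afresh from a distribution that depends only on $i$ and $a$. Let $p_{ij}(a)$ be the probability that it contains $j$. The channel is

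1. *positive* if $p_{ij}(a)>0$ for all neighbors $i,j$ and all $a$;
2. *live* if, for each ordered pair of neighbors $i,j$, there is an $a$ with $p_{ij}(a)>0$;
3. *standard* if the links are independent and $p_{ij}(a)=p_{ji}(a)$ is a function of $(a_i,a_j)$.

Standard channels are the model of [4]. Our rules will not need this assumption, while our memory lower bounds will use only standard channels.

The obvious remedy for packet loss is *waiting*: take a BLLL step only upon hearing all neighbors. On a positive standard channel, this multiplies $q_i(a,a')$ by the product of $p_{ij}(a)$ over the neighbors $j$ of $i$. Detailed balance then gives a stationary distribution proportional to
$$\pi(a)\Big/\prod_{\text{edges }\{i,j\}}p_{ij}(a). \tag{2}$$
Waiting thus favors badly connected profiles. A lower temperature can overcome this bias, but how low it must be depends on the unknown channel. Moreover, an agent with $d$ links of quality $p$ is slowed by a factor $p^{-d}$.

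### C. Learning Rules with Memory

**Definition 2 (Rule).** In a rule with memory $r=(r_1,\dots,r_n)$, agent $i$ has a state $s_i\in\mathcal A_i\times\{1,\dots,r_i\}$, whose first component is its action. When its clock rings, it reads the states of the agents it hears. It then draws its new state from a distribution determined by these observations and by $s_i$. The rule may depend on the game and on $\tau$, but not on the channel. It is *uncoupled* if the update of each agent $i$ depends on the utilities only through $U_i$.

**Definition 3 (Exactness).** A rule is *exact* for a channel if every stationary distribution of the joint state has action marginal $\pi$.

There are no acknowledgments, no common clock and no prescribed initial state. The rules analyzed in [4] are *memoryless*, i.e., all $r_i=1$. An exact rule reaches a target probability $p_{\rm tar}$ for the potential maximizers at every temperature at which ideal BLLL does.

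## III. Exact Learning with Stochastic Communication Links

In this section, we construct exact rules and then determine how much memory is needed. All the constructions keep listening separate from moving.

**Lemma 1.** *Suppose that, on a closed set of joint states, the rates have the form*
$$Q(s,s')=\sum_\alpha w_\alpha(a)\,Q_\alpha(s,s'),$$
*where $a$ is the action profile of $s$. Suppose that each $Q_\alpha$ satisfies detailed balance for $\Pi$, and that $w_\alpha$ is constant whenever $Q_\alpha$ can change the action profile. Then $Q$ satisfies detailed balance for $\Pi$.*

*Proof.* If $Q_\alpha(s,s')>0$, then $w_\alpha$ has the same value at $s$ and at $s'$. Detailed balance therefore holds term by term. ∎

### A. Links That Are Never Dead

Each agent orders its neighbors and keeps a stack of *records*. A stack of height $\ell_i\in\{0,\dots,d_i\}$ holds one recorded action for each of the first $\ell_i$ neighbors. Let $\lambda=1/(2d^2)$.

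In the **stack rule**, an agent $i$ whose clock rings tries one of three options, chosen uniformly.

- **Push.** Suppose that $\ell_i<d_i$, that $i$ hears its neighbor $j$ numbered $\ell_i+1$, and that $j$ holds no record of $i$. Then $i$ records $a_j$. If $\ell_i=0$, it does so only with probability $\lambda$.
- **Pop.** If $\ell_i>0$ and $i$ hears its neighbor numbered $\ell_i$, it deletes the top record.
- **Play.** If $\ell_i=d_i$, it takes a BLLL step with $U_i$ evaluated at the records.

Note that an agent must hear a neighbor in order to *forget* it. This is what cancels the unknown probability of connectivity. The following theorem shows that the cost of exactness does not grow with the number of agents or as the temperature falls.

**Theorem 1.** *Consider a potential game and a positive channel. The stack rule is uncoupled and exact. If $p_{ij}(a)\ge p>0$ for all neighbors $i,j$ and all $a$, then the relaxation time on its unique closed class satisfies*
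$$T\le \frac{228\,d^4}{p}\,T_0 .$$

*Proof.* The rule uses only $U_i$, so it is uncoupled.

*Step 1: exactness.* Call a state *consistent* if no two neighbors hold records of each other and every record is correct. Pushes and pops preserve consistency. So does play, because no neighbor holds a record of an agent whose stack is full.

From any state, pops can empty all the stacks. From empty stacks, any one agent can fill its stack, play, and empty it again. Any consistent state can be reached by pushes from empty stacks at the same profile. Hence the consistent states form the only closed class.

A consistent state is a pair $(a,\ell)$, where $\ell$ ranges over the height vectors for which no two neighbors hold records of each other. On these vectors, define the distribution
$$\nu(\ell)\propto\lambda^{|\{i:\ \ell_i>0\}|}.$$
A push of $j$ by $i$ has rate $\lambda p_{ij}(a)/3$ from height zero and $p_{ij}(a)/3$ from other heights. The reverse pop has rate $p_{ij}(a)/3$. Play has rate $q_i(a,a')/3$ when $\ell_i=d_i$ and leaves $\ell$ unchanged. By Lemma 1, the chain is reversible for $\Pi(a,\ell)=\pi(a)\nu(\ell)$. This proves exactness.

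*Step 2: the stacks relax quickly.* Given the other heights, $\ell_i$ has weights $(1,\lambda,\dots,\lambda)$ on some set $\{0,\dots,b\}$, where $b\le d_i$ is determined by the neighbors' heights. In particular, $\ell_i=0$ has conditional probability at least $1-1/(2d)$.

Consider the auxiliary chain that picks $i$ uniformly and redraws $\ell_i$ from this conditional distribution. Couple two copies by picking the same $i$. The new values can be made to agree surely if the copies agree at all neighbors of $i$, and with probability at least $1-1/(2d)$ otherwise. Each disagreement has at most $d$ neighbors, so the expected Hamming distance contracts by the factor $1-1/(2n)$.

If a coupling contracts a metric in expectation by a factor $\theta<1$, then all eigenvalues other than one have modulus at most $\theta$ [16, Theorem 13.1]. Writing $\mathrm{Var}_i$ for the variance given the heights other than $\ell_i$, we obtain
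$$\mathrm{Var}_\nu F\le 2\sum_i \mathbb E_\nu\mathrm{Var}_iF\qquad\text{for all }F. \tag{3}$$

With the other heights fixed, the Cauchy–Schwarz inequality gives
$$\sum_{m=1}^b\big(F(m)-F(0)\big)^2\le d^2\sum_{m=1}^b\big(F(m)-F(m-1)\big)^2 .$$
All positive heights have the same weight, and a variance is at most the mean square deviation from $F(0)$. Thus, with $e_i$ the $i$th unit vector,
$$\mathbb E_\nu\mathrm{Var}_iF\le d^2\sum_{\ell:\ \ell_i>0}\nu(\ell)\big(F(\ell)-F(\ell-e_i)\big)^2. \tag{4}$$

Now fix a function $f(a,\ell)$. Split $\mathcal E(f)=\mathcal E_1+\mathcal E_2$ into the contribution of pushes and pops and the contribution of play. Pops have rate at least $p/3$, so (3) and (4) give
$$V:=\sum_a\pi(a)\,\mathrm{Var}_\nu f(a,\cdot)\le \frac{6d^2}{p}\,\mathcal E_1. \tag{5}$$

*Step 3: conditioning on a full stack.* Let $H_i=\{\ell_i=d_i\}$ and $h_i=\nu(H_i)$. By a union bound, all neighbors of $i$ have empty stacks with probability at least $1/2$. Therefore
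$$h_i\ge\frac12\cdot\frac{\lambda}{1+d\lambda}\ge\frac1{6d^2}. \tag{6}$$

Define
$$\bar f(a)=\mathbb E_\nu f(a,\cdot),\qquad D_i(a)=\mathbb E_\nu[f(a,\cdot)\mid H_i]-\bar f(a).$$
For fixed $a$, let $Y=\sum_iD_i(a)\mathbf 1_{H_i}$ and $W=\sum_ih_iD_i(a)^2$. Then $\mathrm{Cov}_\nu(f(a,\cdot),Y)=W$. Redrawing $\ell_i$ changes only the $i$th term of $Y$, so (3) gives $\mathrm{Var}_\nu Y\le2W$. By the Cauchy–Schwarz inequality, $W\le2\,\mathrm{Var}_\nu f(a,\cdot)$. Together with (6), this yields
$$\sum_iD_i(a)^2\le12d^2\,\mathrm{Var}_\nu f(a,\cdot). \tag{7}$$

*Step 4: comparison with ideal BLLL.* For a move $a\to a'$ of agent $i$, we have
$$\big(\bar f(a)-\bar f(a')\big)^2\le3D_i(a)^2+3D_i(a')^2+3\,\mathbb E_\nu\big[(f(a,\cdot)-f(a',\cdot))^2\mid H_i\big].$$
Multiply by $\pi(a)q_i(a,a')/2$ and sum over $i$, $a$ and $a'$. By reversibility, the bound $\sum_{a'}q_i(a,a')\le1$ and (7), the first two terms contribute at most $36d^2V$. The third contributes at most $9\mathcal E_2/\min_ih_i\le54d^2\mathcal E_2$. Using (5), we get
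$$\mathcal E_0(\bar f)\le\frac{216d^4}{p}\,\mathcal E(f).$$
Consequently,
$$\mathrm{Var}_\Pi f=V+\mathrm{Var}_\pi\bar f\le\frac{6d^2+216d^4T_0}{p}\,\mathcal E(f).$$

Finally, any function $F$ of $a_1$ alone satisfies $\mathcal E_0(F)\le2\,\mathrm{Var}_\pi F$. Hence $T_0\ge1/2$, and $6d^2\le12d^4T_0$. ∎

**Remark 1.** Lemma 1 applies to every channel at once. Suppose that the link probabilities also depend on a fading state, which evolves as a finite Markov chain unaffected by the agents. Then the product of $\Pi$ and a stationary distribution of that chain is again stationary. Losses that come in such bursts therefore introduce no bias.

The next lemma shows that a convergence time of order $1/p$ is unavoidable in general.

**Lemma 2.** *Consider two agents, and let $\Delta$ be the distance from $\pi$ to the set of product distributions. Let a rule be exact for a channel, and put $\bar p=\sum_a\pi(a)\big(p_{12}(a)+p_{21}(a)\big)$. For every $t$, there is an initial state from which the distribution of the actions at time $t$ is at distance at least $\Delta-t\bar p$ from $\pi$.*

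*Proof.* In stationarity, the expected number of receptions by time $t$ is $t\bar p$. From some initial state, a reception by time $t$ thus has probability at most $t\bar p$. Until the first reception, the process agrees with the one in which nobody is ever heard. In that process, the two agents are independent. ∎

### B. Links with Dead Zones

We now let the links vanish at most profiles, so that the agents must keep moving while they hear nothing. We first split the potential into local terms, as in [17]. Fix a reference profile $o$. For $S\subseteq\mathcal I$, define
$$\phi_S(a_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\phi(a_{S'},o_{-S'}).$$
Möbius inversion gives $\phi=\sum_S\phi_S$.

For $i\in S$, we may replace $\phi$ by $U_i$ in this formula, since any function that does not depend on $a_i$ cancels. Thus every member of $S$ can compute $\phi_S$. For the same reason, $\phi_S\equiv0$ unless the members of $S$ are all neighbors of one another. Let $\mathcal S$ be the family of sets with $|S|\ge2$ and $\phi_S\not\equiv0$.

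**Lemma 3.** *For each $S\in\mathcal S$, there are $\delta_S\in(0,1)$ and a strictly positive function $\chi_S$ on $\prod_{i\in S}\mathcal A_i$ such that*
$$e^{\phi_S(a_S)/\tau}=\sum_{z_S}\chi_S(z_S)\prod_{i\in S}u_S(a_i,z_{i,S}), \tag{8}$$
*where $z_S=(z_{i,S})_{i\in S}$, and $u_S(x,y)$ equals $1$ if $x=y$ and $\delta_S$ otherwise.*

*Proof.* Let $F=e^{\phi_S/\tau}$. Equation (8) reads $F=(I+B)\chi_S$, where $B$ is a nonnegative matrix with row sums
$$\rho=\prod_{i\in S}\big(1+(|\mathcal A_i|-1)\delta_S\big)-1.$$
Choose $\delta_S$ so that $\rho=\min F/(3\max F)$. The series $\chi_S=\sum_{m\ge0}(-B)^mF$ converges. It differs from $F$ by at most $\rho\max F/(1-\rho)<\min F$ in each entry, so it is positive. ∎

Agent $i$ keeps a *pledge* $z_{i,S}\in\mathcal A_i$ for each $S\in\mathcal S$ that contains it. We write $z_i$ for the list of its pledges. Define
$$g_i(x,z_i)=e^{\phi_{\{i\}}(x)/\tau}\prod_{S\in\mathcal S:\ S\ni i}u_S(x,z_{i,S}),$$
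$$\Pi(a,z)\propto\prod_{S\in\mathcal S}\chi_S(z_S)\prod_i|\mathcal A_i^{\rm cons}(a_i)|\,g_i(a_i,z_i). \tag{9}$$

In the **pledge rule**, an agent whose clock rings tries one of two options, chosen uniformly.

- **Move.** It takes a BLLL step with utility $\tau\ln g_i(\cdot,z_i)$, regardless of what it hears.
- **Revise.** It picks uniformly a set $S\in\mathcal S$ that contains it, if there is one. If it hears all the other members of $S$, it redraws $z_{i,S}$ with probability proportional to $\chi_S(z_S)\,u_S(a_i,z_{i,S})$.

Informally, each agent is rewarded for honoring its pledges, and the pledges play a sharpened version of the game.

The **stacked pledge rule** chooses uniformly among Move, Push, Pop and a modified Revise. Here a record holds the pledges of a neighbor for the sets that it shares with $i$, in place of its action. The modified Revise requires a full stack and no reception. It redraws $z_i$ from its conditional distribution under (9), given $a_i$ and the records.

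**Theorem 2.** *Consider a potential game. Both rules above are uncoupled.*

1. *The pledge rule is exact if, for each $S\in\mathcal S$ and $i\in S$, there is a profile at which $i$ hears all the other members of $S$ with positive probability. When all sets in $\mathcal S$ are pairs, this covers every live channel.*
2. *The stacked pledge rule is exact for every live channel.*

*Proof.* Agent $i$ needs only $\phi_S$ for $S\ni i$, together with $\delta_S$ and $\chi_S$, which Lemma 3 determines from $\phi_S$. Hence the rules are uncoupled. Summing (9) over $z$ and using (8) gives the action marginal (1).

For the first claim, Move satisfies detailed balance for $\Pi$ and does not involve the channel. Revise redraws one coordinate from its conditional distribution under $\Pi$. It leaves $a$ unchanged, and the channel multiplies its rate by a function of $a$. By Lemma 1, the chain is reversible for $\Pi$.

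Since $g_i>0$, the agents can reach any profile without changing $z$. At a suitable profile, any given pledge can be changed to any value. The chain is therefore irreducible, and $\Pi$ is its only stationary distribution.

For the second claim, Move does not alter any pledge, so it preserves consistency. It can also bring the agents to a profile at which any given push or pop has a usable link. The argument in Step 1 of Theorem 1 then shows that the consistent states form the only closed class. On this class, Lemma 1 gives the reversible distribution $\Pi(a,z)\nu(\ell)$. ∎

**Remark 2.** The agents need not know where a link works, and a single such profile is enough. No bound of the form in Theorem 1 is claimed here. By Lemma 2, convergence must be slow when two agents with $\Delta$ bounded away from zero can communicate only at profiles of small Gibbs probability.

### C. How Much Memory Is Needed

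Let $\mathcal M(r)$ be the compact set of distributions on $\mathcal A$ of the form
$$\mu(a)=\sum_{z_1=1}^{r_1}\cdots\sum_{z_n=1}^{r_n}\chi(z)\prod_iu_i(a_i\mid z_i), \tag{10}$$
where $\chi$ and each $u_i(\cdot\mid z_i)$ are probability distributions. These are the distributions of nonnegative Tucker rank at most $r$. For two agents, they are the probability matrices of nonnegative rank at most $\min(r_1,r_2)$.

Say that a channel has *full contact* if each agent hears all the others, with positive probability, at some profile. For two agents, this is the same as being live. The *error* of a rule is the supremum of $\|\mu-\pi\|$ over all full-contact channels and all stationary action marginals $\mu$.

**Theorem 3.** *Consider a potential game. The infimum of the error over all rules with memory $r$, uncoupled or not, equals*
$$\min_{\mu\in\mathcal M(r)}\|\mu-\pi\| .$$

*Proof.* For the upper bound, any point of $\mathcal M(r)$ can be approximated by a distribution $\mu$ of the form (10) with strictly positive $\chi$ and $u_i$. Run the pledge rule with the single set $S=\mathcal I$ and with
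$$g_i(x,z_i)=u_i(x\mid z_i)/|\mathcal A_i^{\rm cons}(x)|.$$
As in Theorem 2, its stationary action marginal is $\mu$ on every full-contact channel.

For the lower bound, fix a rule. The *silent chain* of agent $i$ is the chain that its state follows when it hears nobody. Call the closed communicating classes of this chain the *modes* of $i$. Each mode $K$ carries a unique stationary distribution $\sigma_K$.

When nobody is heard, the agents are independent continuous-time chains, and each converges to a mixture of its distributions $\sigma_K$. Every stationary distribution of this silent system is therefore a mixture of products $\bigotimes_i\sigma_{K_i}$.

Fix a profile $o$. For $\theta\in(0,1)$, consider the standard channel with
$$p_{ij}(a)=\theta\,\mathbf 1[a_i=o_i,\ a_j=o_j]\qquad\text{for all }i\ne j. \tag{11}$$
It has full contact. The set of possible transitions does not depend on $\theta$, so we may fix one closed communicating class $\mathcal R$ for all $\theta$. Let $\Pi_\theta$ be its stationary distribution, and let $\Pi_0$ be a limit point as $\theta\to0$. Then $\Pi_0$ is supported in $\mathcal R$ and is stationary for the silent system. It is thus a mixture of products of modes.

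We claim that at most $r_i$ modes of agent $i$ appear in this mixture. There are two cases.

- Suppose that some mode $K$ that appears contains no state with action $o_i$. In this mode agent $i$ never hears anyone, so the set $\{s:s_i\in K\}$ is closed. This set meets $\mathcal R$ and hence contains it. Then $K$ is the only mode of $i$ that appears.
- Otherwise, each mode that appears contains one of the $r_i$ states with action $o_i$. Modes are disjoint, so there are at most $r_i$ of them.

The action marginal of $\Pi_0$ therefore lies in $\mathcal M(r)$. It is a limit of stationary action marginals on full-contact channels, which proves the bound. ∎

**Remark 3.** The set $\mathcal M(1,\dots,1)$ consists of the product distributions. Thus, in the worst case, a memoryless rule does no better than one that never listens. For two agents with $k$ actions and an invertible matrix $\pi$, exactness on all live channels requires $k$ memory states per agent, and the pledge rule uses exactly $k$.

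This requirement does not come from weak links. The distribution $\Pi_\theta$ is a rational function of $\theta$. A rule that is exact for (11) on an interval such as $1/2<\theta<1$ is therefore exact on $\mathcal R$ for all $\theta\in(0,1)$, and so $\pi\in\mathcal M(r)$.

One might hope to save memory by asking only for a target probability for the potential maximizers, as in [4]. The following theorem shows that this does not help uncoupled rules in the worst case.

Say that $r$ memory states *suffice* for a class of channels if every finite family of potential games admits an uncoupled rule with $r$ states per agent and the following property. In each game of the family and on each channel of the class, every stationary distribution gives the potential maximizers probability at least $p_{\rm tar}$.

**Theorem 4.** *Consider two agents with actions $\{1,\dots,k\}$, where $k\ge2$, and unconstrained moves. Let $1/2<p_{\rm tar}<1$. The least number of memory states that suffices is*

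1. *one, for positive channels that do not depend on the actions;*
2. *two, for all positive channels;*
3. *$k$, for all live channels.*

*Proof.* For sufficiency, it is enough to give exact uncoupled rules, since one small temperature then serves a finite family of games. In the first case, waiting multiplies the rates of each agent by a constant, so it is exact. In the third case, we use the pledge rule.

In the second case, we use a different factorization (8), in the manner of [13]. Let $F=e^{\phi_{\{1,2\}}/\tau}$ and $\eta=\min F/4$. Allow an extra pledge $*$, and put $u(x,y)=\mathbf 1[y\in\{x,*\}]$. Let $\chi(z)=\eta$ if either pledge is $*$, and $\chi(z)=F(z)-3\eta$ otherwise. Then $\chi>0$ and (8) holds.

The pledge of agent $i$ is now either $a_i$ or $*$, which takes one bit. The agent can change its action only while its pledge is $*$. Detailed balance for (9) holds as before. On a positive channel, either pledge can be set at every profile, so the chain is irreducible and the rule is exact.

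For necessity, take the family of games
$$U_i(a)=3\cdot\mathbf 1[a_1=a_2]+b_i\,\mathbf 1[a_i=x_i],\qquad b_i\in\{1,2\},\quad x_i\in\{1,\dots,k\}.$$
Call an agent *weak* if $(b_i,x_i)=(1,1)$, and *strong for $x$* if $(b_i,x_i)=(2,x)$. When a weak agent faces one that is strong for $x$, the unique potential maximizer is $(x,x)$. When both are weak, it is $(1,1)$.

Suppose that an uncoupled rule meets the target on all positive channels. The modes of a weak agent do not depend on its partner. Let the partner be strong for $x$, and use a constant link probability $\theta\to0$. A limit point of the stationary distributions is a mixture of products of modes, and it gives $(x,x)$ probability at least $p_{\rm tar}$. The weak agent thus has a mode in which it plays $x$ with probability greater than $1/2$. These modes are distinct for distinct $x$, so a weak agent has at least $k$ modes.

Suppose now that $r<k$ and that the rule meets the target on all live channels. One of these modes contains no state with action $1$. Use the channel (11) with $o=(1,1)$ and a partner that is strong for $1$. The weak agent never leaves that mode. Some stationary distribution therefore gives the maximizer probability zero, a contradiction.

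Finally, suppose that $r=1$. The $k$ modes of a weak agent are then single actions, so it never moves without hearing. Suppose that a weak agent 1, upon hearing at $(2,2)$, leaves action $2$ with probability $\kappa>0$. Let its partner be strong for $2$, and let the link probability be $1/2$ at $(2,2)$ and $\theta$ elsewhere.

Balancing the stationary flows out of and into the set $\{a_1=2\}$ gives $\mu(2,2)\,\kappa/2\le\theta$. This violates the target for small $\theta$, so $\kappa=0$. The same holds for a weak agent 2. When both agents are weak, $(2,2)$ is therefore absorbing, although the maximizer is $(1,1)$. This is again a contradiction. ∎

### D. An Illustrative Example

We return to the two-agent game of [4]. Encoding its actions B and L as $+1$, and T and R as $-1$, its potential becomes
$$\phi(a)=\tfrac52+a_1a_2+\tfrac12a_2 .$$
The potential takes the values $4,3,2,1$ at $(+,+)$, $(-,-)$, $(-,+)$, $(+,-)$, respectively.

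Let $\epsilon=e^{-1/\tau}$. With link probability $1/(1+\epsilon^m)$, the rule studied in [4] singles out the maximizer as $\tau\to0$ only if $m>1$. Waiting can fail as well. If the link probability is $\epsilon^2$ at $(-,-)$ and one elsewhere, then (2) gives the maximizer probability less than $\epsilon$.

Now give each agent a pledge $z_i\in\{-1,+1\}$, and define $\gamma$ by $\tanh^3\gamma=\tanh(1/\tau)$. Then
$$\sum_{z_1,z_2}e^{\gamma(a_1z_1+z_1z_2+z_2a_2)}\ \propto\ 1+a_1a_2\tanh^3\gamma\ \propto\ e^{a_1a_2/\tau},$$
which is a factorization of the type (8).

In the resulting pledge rule, agent 1 moves with utility $\tau\gamma a_1z_1$ and agent 2 with utility $\tau\gamma a_2z_2+a_2/2$. An agent $i$ that revises and hears the other agent $j$ redraws $z_i$ with probability proportional to $e^{\gamma z_i(a_i+z_j)}$. The stationary probability of the maximizer is then
$$\frac{1}{1+\epsilon+\epsilon^2+\epsilon^3}$$
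on every live channel. This is its value under ideal communication, so the transition has disappeared. By Theorem 4, no memoryless uncoupled rule has such a guarantee for all games of this size.

## IV. Conclusions

In this paper, we showed that link failures which depend on the current actions need not change the stationary distribution of BLLL. With finite memory, uncoupled agents can attain it exactly as long as each link works at some profile. If the links work everywhere with probability at least $p$, the relaxation time grows by a factor of at most $228d^4/p$. We also found the best accuracy attainable with a given memory over full-contact channels, and the exact memory thresholds for selecting the potential maximizers with two agents. The optimal dependence on $d$, and the least memory needed on sparse communication networks, remain open.
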